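# Learning with Logarithmically Truncated Losses: Fast Rates and No Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a loss protects it against heavy tails but destroys convexity. Xu et al. (2018) proved an $O(n^{-1/2})$ excess risk bound for the global minimizer of a truncated loss, and an error bound for stationary points assumed to lie near the truth. We strengthen both results for the square loss. For linear models with logarithmic truncation, every stationary point in $\mathbb R^d$ has the optimal error $O(\sqrt{d/n})$, under a small-ball condition on the inputs and a first moment condition on the noise. For sub-Gaussian inputs the stationary point is unique, and stochastic gradient descent (SGD) finds it from any initialization. For the global minimizer we prove a fast-rate oracle inequality over arbitrary hypothesis classes. In linear models it gives the rate $(d+\log(1/\delta))/n$ even when both inputs and noise are heavy-tailed. Finally, we show that these guarantees hold together if and only if the truncation is logarithmic.

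## 1 Introduction

Suppose we observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=h_*(X)+\varepsilon. \tag{1}$$
Given a hypothesis class $\mathcal H$, we seek $h\in\mathcal H$ with small $\|h-h_*\|^2:=\mathbb E(h(X)-h_*(X))^2$. For conditionally centered noise of finite variance, this is the *excess risk* under the square loss. For a linear model $h_*(X)=w_*^\top X$ with $\Sigma=\mathbb EXX^\top$, its square root is the *statistical error* $\|w-w_*\|_\Sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

Least squares is unreliable under heavy tails. Xu et al. (2018) therefore studied empirical risk minimization (ERM) after passing the loss through a concave function $\phi_\alpha$. For the square loss, the objective is
$$F_\alpha(h)=\frac1{2n}\sum_{i=1}^n\phi_\alpha\big((h(X_i)-Y_i)^2\big). \tag{2}$$
Their Theorems 1 and 3 give excess risk $O(n^{-1/2})$ for the global minimizer. Their Theorem 4 treats $\phi_\alpha(x)=\alpha\log(1+x/\alpha)$, sub-Gaussian inputs and $n\gtrsim d\log d$. It bounds the error of an $\epsilon$-stationary point, with leading terms $\sqrt{\alpha d\log d/n}+\epsilon$, *provided that the point lies within $O(\sqrt\alpha)$ of $w_*$*. They do not show that SGD reaches this region.

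This leaves four questions: (i) whether (2) achieves fast rates when the inputs are also heavy-tailed; (ii) whether it has distant stationary points; (iii) whether SGD finds its global minimizer; and (iv) how strongly one should truncate. Our answers are as follows.

- We prove a fast-rate oracle inequality with exponential confidence. The class need not be bounded or convex, and the noise need not have a mean (Theorem 1 and Corollary 2).
- Our main result removes the locality assumption from Theorem 4 of Xu et al. It also removes both factors $\log d$, replaces $\sqrt\alpha$ by an effective noise level, and covers heavy-tailed inputs (Theorem 3).
- For sub-Gaussian inputs, SGD comes within distance $\epsilon$ of the global minimizer in $O(1/\epsilon^2)$ steps from any starting point (Proposition 1).
- Growth faster than logarithmic destroys exponential confidence, and slower growth creates spurious local minima (Theorem 4).

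## 2 Related Work

**Truncated ERM.** Logarithmic truncation in heavy-tailed learning goes back to Catoni (2012) and Brownlees et al. (2015). Zhang and Zhou (2018) and L. Xu et al. (2022) obtain rates no faster than $n^{-1/2}$ on bounded parameter sets. Closest to Theorem 1 is Wen et al. (2025), who prove nearly minimax rates for kernel regression with the Cauchy loss. They need only a logarithmic noise moment. However, they assume symmetric unimodal noise and a bounded regression function, and they clip their predictor.

**Other estimators.** The rate $(d+\log(1/\delta))/n$ is known under heavy tails for specially designed procedures. These include median-of-means methods (Lugosi and Mendelson, 2020; Chinot et al., 2020), trimmed means (Oliveira and Resende, 2025), and Huber regression after filtering the inputs (Pensia et al., 2020). Related guarantees hold for $\rho$-estimators (Baraud et al., 2017), residual pruning (Tajdini et al., 2026), and packing-based estimators (Li and Neykov, 2026). Several of these allow more general dependence between noise and input than Corollary 2. The new point here is that plain minimization of the finite sum (2) attains this rate, with no knowledge of $\delta$ or $\Sigma$. Plain Huber regression does not (Section 4).

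**Stationary points.** The results of Loh (2017) and Elsener and van de Geer (2018) are local. Mei et al. (2018) prove uniqueness of the local minimum in a ball, for sub-Gaussian inputs and $n\gtrsim d\log d$, with constants that depend on the radius. Foster et al. (2018) work with bounded inputs and parameters. Montanari and Saeed (2026) study Tukey regression in proportional asymptotics. To our knowledge, Theorem 3 is the first finite-sample guarantee for these losses that covers all of $\mathbb R^d$. Some noise condition is unavoidable: under Cauchy noise, the Cauchy location likelihood has false local maxima with positive limiting probability (Reeds, 1985).

**Techniques.** We borrow the small-ball method from Mendelson (2014), localization from Bartlett et al. (2005), and the use of the directional gradient from Mei et al. (2018). The principle that fast rates need exponential control only of the lower tail of the excess loss appears in Grünwald and Mehta (2020). The SGD recursion is standard (Nemirovski et al., 2009).

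## 3 Non-convex Learning with Logarithmic Truncation

### 3.1 Preliminaries and Notations

We write $P_n$ for the sample average and take $\delta\in(0,1/2)$. Suprema are assumed measurable. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, all constants depend only on $\phi$ and on those of the parameters $\gamma,\kappa,K$ below that occur in the hypotheses.

**Definition 1.** A *truncation function* is a $C^2$ function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$, $\phi'(0)=1$, $\phi'$ is non-increasing with limit $0$, and $\sup_x x|\phi''(x)|<\infty$. It is *logarithmic* if it satisfies both
$$\text{(G1)}\quad\limsup_{x\to\infty}\frac{\phi(x)}{\log x}<\infty,\qquad\qquad \text{(G2)}\quad\liminf_{x\to\infty}x\phi'(x)>0 .$$
We set $\phi_\alpha(x)=\alpha\phi(x/\alpha)$ and $\psi_\alpha(u)=u\phi_\alpha'(u^2)$.

**Example 1.** The functions $\log(1+x)$ (Cauchy) and $\log(1+x+x^2/2)$ (Catoni) are logarithmic.

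**Example 2.** The function $\frac13[1-(1-x)_+^3]$ (Tukey) satisfies only (G1).

**Example 3.** The function $2(\sqrt{1+x}-1)$ (pseudo-Huber) satisfies only (G2).

### 3.2 Excess Risk Bounds for the Global Minimizer

**Assumption 1.** For some $\gamma,\nu>0$, we have $\Pr(|\varepsilon|>u\mid X)\le(\nu/u)^\gamma$ for all $u>0$.

**Remark.** A bounded conditional moment of any positive order suffices.

Let $g_h$ be $h-h_*$ clipped to $[-\sqrt\alpha,\sqrt\alpha]$, and let $\mathcal G(s)=\{g_h:h\in\mathcal H,\ \|g_h\|\le s\}\cup\{0\}$. Clipping occurs only in the analysis. With independent standard Laplace variables $\xi_i$, define the local complexity and the bias by
$$\mathcal E_n(s)=\mathbb E\sup_{g\in\mathcal G(s)}\Big|\frac1n\sum_i\xi_ig(X_i)\Big|,\qquad B(s)=\sup_{g\in\mathcal G(s)}\big|\mathbb E\,\psi_\alpha(\varepsilon)g(X)\big| .$$
If $\varepsilon$ is symmetric given $X$, then $B\equiv0$.

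**Theorem 1.** *Let (G1) and Assumption 1 hold. There are constants $c_0,C$ with the following property. Suppose that $\nu\le c_0\sqrt\alpha$ and that $r>0$ satisfies*
$$\sqrt\alpha\,\mathcal E_n(s)+B(s)\le c_0s^2\qquad\text{for all }s\ge r. \tag{3}$$
*Then, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathbb E\min\{(h(X)-h_*(X))^2,\alpha\}\le C\Big(F_\alpha(h)-\inf_{\mathcal H}F_\alpha+\inf_{h'\in\mathcal H}\|h'-h_*\|^2+r^2+\frac{\alpha\log(1/\delta)}n\Big).$$

**Remark.** If $|h-h_*|\le b$ on $\mathcal H$, as in the examples of Xu et al., the left side is at least $\min\{1,\alpha/b^2\}\|h-h_*\|^2$. The confidence term is additive and of order $1/n$, whereas theirs multiplies a term of order $n^{-1/2}$. For example, take symmetric noise and any finite class. Bernstein's inequality then permits $r^2=C\alpha\log(2|\mathcal H|)/n$.

Asymmetric noise enters through $B$. If $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[|\varepsilon|^3\mid X]\le\nu^3$, the bound $|\psi_\alpha(u)-u|\le C|u|^3/\alpha$ gives $B(s)\le C\nu^3s/\alpha$. For linear models with centered inputs and independent noise, we show next that asymmetry costs nothing.

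**Assumption 2.** The matrix $\Sigma$ is finite and invertible, and for some $\kappa\in(0,1]$ we have $\Pr(|v^\top X|\ge\kappa\|v\|_\Sigma)\ge\kappa$ for all $v\in\mathbb R^d$.

**Corollary 2.** *Consider the linear model under (G1) and Assumptions 1 and 2. Suppose either that $\varepsilon$ is symmetric given $X$, or that $\varepsilon$ is independent of $X$ and $\mathbb EX=0$. If $\alpha\ge C\nu^2$ and $n\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta$ every global minimizer $\widehat w$ of $F_\alpha$ on $\mathbb R^d$ satisfies*
$$\|\widehat w-w_*\|_\Sigma^2\le C\alpha\,\frac{d+\log(1/\delta)}n .$$

For $\alpha\asymp\nu^2$, this matches the minimax rate for Gaussian inputs and Gaussian noise of variance $\nu^2$.

### 3.3 Statistical Error of All Stationary Points

Now let $Y_i=w_*^\top X_i+\varepsilon_i$, where the $X_i$ are i.i.d. and centered, and the $\varepsilon_i$ are *arbitrary fixed numbers*. Conditioning covers any noise that is independent of the inputs. For i.i.d. symmetric noise the inputs need not be centered, since multiplying $(X_i,Y_i)$ by the sign of $\varepsilon_i$ (a random sign if $\varepsilon_i=0$) centers them without changing $F_\alpha$.

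Define
$$m_R=\frac1n\sum_i\min\{|\varepsilon_i|,R\},\qquad \sigma_\alpha^2=\frac1n\sum_i\min\{\varepsilon_i^2,\alpha\}.$$
Call $X$ *sub-Gaussian* if $\mathbb E\cosh(v^\top X)\le\exp(K^2\|v\|_\Sigma^2/2)$ for all $v$. Put $D=d+\log(1/\delta)$ in the sub-Gaussian case, and $D=d/\delta$ in the general case.

**Theorem 3.** *Let $\phi$ be logarithmic and let Assumption 2 hold. There are constants $c_0,c_1,c_2,C_0,C_1,C$ with the following property. Suppose that*
$$n\ge C_0D,\qquad R\in[\sqrt\alpha,\ \sqrt\alpha\,n/D]\cup\{\infty\},\qquad m_R\le c_0\sqrt\alpha. \tag{4}$$
*Then the following statements hold with probability at least $1-\delta$.*

*(i) For all $w$ with $\|w-w_*\|_\Sigma\le R$,*
$$\nabla F_\alpha(w)^\top(w-w_*)\ge c_1\min\{\|w-w_*\|_\Sigma^2,\alpha\}-C_1\sigma_\alpha^2D/n. \tag{5}$$
*If in addition $\|\nabla F_\alpha(w)\|_{\Sigma^{-1}}\le\epsilon$ and $\epsilon\|w-w_*\|_\Sigma\le c_1\alpha/2$, then*
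$$\|w-w_*\|_\Sigma\le C\big(\sigma_\alpha\sqrt{D/n}+\epsilon\big). \tag{6}$$
*In particular, for $R=\infty$, every stationary point in $\mathbb R^d$ has error at most $C\sigma_\alpha\sqrt{D/n}$.*

*(ii) In the sub-Gaussian case, there is exactly one stationary point $\widehat w$ with $\|\widehat w-w_*\|_\Sigma\le R$. For $R=\infty$ it is the global minimizer, and*
$$\nabla F_\alpha(w)^\top(w-\widehat w)\ge c_2\min\{\|w-\widehat w\|_\Sigma^2,\alpha\}\qquad\text{for all }w\in\mathbb R^d. \tag{7}$$

**Remark.** First, $R=\sqrt\alpha$ is the local regime of Xu et al. There the noise condition in (4) is a quantile condition like theirs, up to constants, and (6) removes the factor $\log d$ from the error and the sample size.

Second, $R=\infty$ requires only that $\sqrt\alpha$ exceed a constant multiple of the average absolute noise. For i.i.d. noise with $\mathbb E|\varepsilon|<c_0\sqrt\alpha$, this holds with probability tending to one. For $\epsilon>0$ some bound on the distance is necessary, because the gradient of the Cauchy loss vanishes at infinity along generic rays.

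Third, $\sigma_\alpha^2\le\min\{\alpha,P_n\varepsilon^2\}$. Thus choosing $\alpha$ too large does not spoil the rate under finite variance.

The mechanism is the identity
$$t\psi_\alpha(t-z)=(t-z)\psi_\alpha(t-z)+z\psi_\alpha(t-z),$$
where $t$ is a prediction error and $z$ a noise value. By (G2), the first term is at least of order $\alpha$ for every large residual, however large. The second term is at most $C\sqrt\alpha|z|$ in absolute value.

### 3.4 Finding the Global Minimizer by SGD

The SGD update is $w_{t+1}=w_t-\eta_t\psi_\alpha(w_t^\top X_{i_t}-Y_{i_t})X_{i_t}$, with independent uniform indices $i_t$. It uses no projection. Let $\mu=\lambda_{\min}(\Sigma)$.

**Proposition 1.** *Work on the event of Theorem 3(ii) with $R=\infty$. Let $w_0$ be arbitrary, $R_0\ge\|w_0-\widehat w\|_2$, and $p\in(0,1)$. With the step sizes of Appendix E, SGD returns $w$ such that $\|w-\widehat w\|_2\le\epsilon$ with probability at least $1-p$. The number of steps is at most*
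$$C\,\frac{\operatorname{tr}\Sigma}{\mu}\left(\frac{1+\mu R_0^2/\alpha}{p^2}+\frac{\alpha}{p\mu\epsilon^2}\right).$$

**Remark.** For $\Sigma=I$ and fixed $p$, the accuracy $\sqrt{\alpha d/n}$ is reached in $O(n+dR_0^2/\alpha)$ steps. Proposition 1 of Xu et al. uses $O(1/\epsilon^4)$ steps and guarantees only a small gradient.

## 4 Necessity of Logarithmic Truncation

**Theorem 4.** *Let $\phi$ be a truncation function, and let $d=1$, $\alpha=1$, $w_*=0$ and $\nu>0$.*

*(i) Suppose (G1) fails. Let $X$ and $\varepsilon/\nu$ be independent Student variables with $k>2$ degrees of freedom, scaled to unit variance. For any $b>0$, the probability $p_n$ that $[-b,b]$ contains no global minimizer satisfies $\limsup_n n^{-1}\log p_n=0$.*

*(ii) Let $X$ be a uniform sign. There is a constant $C$ such that, whenever $u\ge1$ and $Cu^2\phi'(u^2)<\nu\le u$, the following holds for some independent symmetric noise with $\mathbb E|\varepsilon|=\nu$. With probability tending to one, $F_1$ has a local minimum in $[u,u+1]$.*

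The conclusion of Corollary 2 would give $p_n\le e^{-cn}$ for large $n$, so (G1) is necessary for it. The same proof gives $p_n\ge cn^{-2k-2}$ for the Huber loss, with $c=c(b,k,\nu)$.

If (G2) fails, part (ii) applies with $\nu$ arbitrarily small and $u$ arbitrarily large, so Theorem 3 fails. Hence *the conclusions of Corollary 2 and Theorem 3 hold together exactly when $\phi$ is logarithmic.*

For the functions of Example 1, part (ii) applies with a constant $\nu$ and all large $u$. So the condition on $m_R$ is sharp up to its constant. The noise constructed there has $\mathbb E|\varepsilon|^\gamma\to0$ as $u\to\infty$ for each $\gamma<1$, so no lower moment can replace the first.

## 5 Conclusions

Logarithmic truncation combines exponential confidence for the global minimizer with the absence of distant stationary points, and no other truncation in Definition 1 does. Our results concern the square loss, and we do not improve the bounds of Xu et al. for arbitrary loss classes. For heavy-tailed inputs, our bound on stationary points is polynomial in $1/\delta$. We leave open whether a gradient method can attain the confidence of Corollary 2 in that case.

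## Appendix A. Properties of Truncation Functions and Standard Tools

Dividing outputs and hypotheses by $\sqrt\alpha$ reduces every statement to $\alpha=1$, which we assume from now on. Write $F=F_1$, $\rho(u)=\phi(u^2)/2$ and $\psi=\rho'$. Let $\bar t$ be $t$ clipped to $[-1,1]$, and put
$$W(z)=\log(1+|z|),\qquad J(t)=\min\{t^2,|t|\}.$$
Note that $|\bar z|\le2W(z)$.

The derivative $\psi'(u)=\phi'(u^2)+2u^2\phi''(u^2)$ is bounded and continuous, and $\psi'(0)=1$. Fix $u_0\in(0,1/2]$ such that $\psi'\ge1/2$ on $[-2u_0,2u_0]$. Concavity gives $x\phi'(x)\le\phi(x)\le x$. Hence (G1) implies
$$\rho(u)\le C\log(1+u^2)\le CW(u),\qquad |\psi(u)|\le CW(u)/|u|,\qquad|\psi(u)|\le C|\bar u| .$$
Condition (G2) and the monotonicity of $\phi'$ imply $u\psi(u)\ge c\bar u^2$.

**Lemma 1.** *Under (G1), for all real $t,z$,*

*(a)* $\ \rho(t-z)-\rho(z)\ge c\bar t^2-\psi(z)\bar t-CW(z)\bar t^2$;

*(b)* $\ \rho(t-z)-\rho(z)\le-\psi(z)\bar t+C\log(1+t^2)$.

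*If (G2) also holds, then*

*(c)* $\ t\psi(t-z)\ge c\bar t^2-C\min\{|z|,|t|\}$;

*(d)* $\ t\psi(t-z)\ge c\bar t^2-\psi(z)t-C|\bar z|J(t)$.

*Proof.* Put $S=\rho(z-t)-\rho(z)+\psi(z)\bar t$. For $|t|\le1$, Taylor's theorem gives $S=\psi'(z')t^2/2$ with $|z'-z|\le|t|$.

(a) If $|t|,|z|\le u_0$, then $S\ge t^2/4$. If $|t|\le u_0<|z|$, then $S\ge-Ct^2$ and $W(z)\ge u_0/2$, which suffices. If $|t|>u_0$, then
$$\rho(z-t)\ge\rho((u_0-|z|)_+)\ge\rho(u_0)-|\bar z|.$$
Thus $S\ge\rho(u_0)-CW(z)$, which suffices because $u_0^2\le\bar t^2\le1$.

(b) For $|t|\le1$ we have $S\le Ct^2\le C\log(1+t^2)$. Let $|t|>1$, so that $|\psi(z)|\le C\log(1+t^2)$. If $|z|\le2|t|$, use $\rho(z-t)\le\rho(3t)$. Otherwise all points between $z$ and $z-t$ have modulus at least $|t|$. Since $W(u)/u$ decreases for $u>0$, the mean value theorem gives $|\rho(z-t)-\rho(z)|\le CW(t)\le C\log(1+t^2)$.

(c) The map $u\mapsto\bar u^2$ is 2-Lipschitz, so
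$$t\psi(t-z)=(t-z)\psi(t-z)+z\psi(t-z)\ge c\bar t^2-C|z|.$$
Also $t\psi(t-z)\ge-C|t|\ge c\bar t^2-(C+c)|t|$.

(d) Put $T=t(\psi(t-z)-\psi(-z))$. If $|t|,|z|\le u_0$, then $T\ge t^2/2$. If $|z|>u_0$, use $|T|\le CJ(t)$ and $\bar t^2\le J(t)$. If $|z|\le u_0<|t|$, use $T\ge t\psi(t)-C|z||t|$ and $|t|\le J(t)/u_0$. ∎

We use the following published results. The $\omega_i$ are independent uniform signs, and $x>0$.

**(T1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let the triples $(X_i,f_i,\ell_i)$ be independent, where $f_i$ is $\ell_i$-Lipschitz and $f_i(0)=0$. For convex increasing $\Phi$,
$$\mathbb E\Phi\Big(\tfrac14\sup_g\Big|\sum_i\big[f_i(g(X_i))-\mathbb Ef_i(g(X_i))\big]\Big|\Big)\le\mathbb E\Phi\Big(\sup_g\Big|\sum_i\omega_i\ell_ig(X_i)\Big|\Big).$$

**(T2) Bousquet's inequality** (Boucheron et al., 2013, Theorem 12.5). Suppose $|f|\le b$ and $\mathbb Ef^2\le s^2$ on a class, and let $Z=\sup_f|P_nf-\mathbb Ef|$. Then $Z\le2\mathbb EZ+C(s\sqrt{x/n}+bx/n)$ with probability at least $1-e^{-x}$.

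**(T3) Gaussian concentration** (ibid., Theorem 5.6). A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda\sqrt{2x}$ with probability at most $e^{-x}$.

**(T4) Self-bounding functions** (ibid., Theorem 6.12). Let $M\ge0$ be a function of independent variables, and let $M_i$ not depend on the $i$th one. If $0\le M-M_i\le1$ and $\sum_i(M-M_i)\le M$, then $M\le2\mathbb EM+x$ with probability at least $1-e^{-x}$.

**(T5) Half-spaces** (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). For fixed $a\in\mathbb R^n$ and $X_i\in\mathbb R^d$, we have $\mathbb E\sup_A|\sum_i\omega_ia_i1_A(X_i)|\le C\sqrt d\|a\|_2$, where $A$ ranges over half-spaces.

**(T6) Sub-Gaussian matrices** (Vershynin, 2012, Theorem 5.39). For $k$ i.i.d. sub-Gaussian vectors, with probability at least $1-2e^{-x}$, all $v$ with $\|v\|_\Sigma=1$ satisfy $\big|(\sum_{i\le k}(v^\top X_i)^2)^{1/2}-\sqrt k\big|\le C\sqrt{d+x}$.

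By Jensen's inequality, replacing $\xi_i$ by $\omega_i$ does not increase $\mathcal E_n(s)$.

## Appendix B. Proof of Theorem 1

The following lemma controls the only unbounded term. It is proved in Section B.1.

**Lemma 2.** *For each $\theta\in(0,1/2]$ there is $\nu_0(\theta,\gamma)>0$ such that, if $\nu\le\nu_0$ and $s,x>0$, then with probability at least $1-2e^{-x}$,*
$$\sup_{g\in\mathcal G(s)}P_n[W(\varepsilon)g^2]\le C\big(\theta s^2+\mathcal E_n(s)+x/n\big).$$
*Here $C$ depends only on $\gamma$.*

*Proof of Theorem 1.* Let $c_*$ be the constant $c$ of Lemma 1(a). For $g=g_h$,
$$F(h)-F(h_*)\ge P_n[c_*g^2-\psi(\varepsilon)g]-CP_n[W(\varepsilon)g^2].$$
Fix $s\ge r$ and take $x=\theta^2ns^2$. The maps $u\mapsto c_*\bar u^2-\psi(\varepsilon_i)u$ are $C$-Lipschitz and vanish at zero. By (T1) and (T2), with probability at least $1-e^{-x}$ the first average is within $C(\mathcal E_n(s)+\theta s^2)$ of its mean, uniformly on $\mathcal G(s)$. That mean is at least $c_*\|g\|^2-B(s)$.

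Combining this with Lemma 2 and (3), we get, with probability at least $1-3\exp(-\theta^2ns^2)$,
$$F(h)-F(h_*)\ge c_*\|g_h\|^2-C'(\theta+c_0)s^2\qquad\text{whenever }\|g_h\|\le s. \tag{8}$$
The constant $C'$ does not depend on $\theta$ or $c_0$. Fix $\theta\le\min\{1/2,c_*/(16C')\}$, and then $c_0=\min\{\theta,\nu_0\}$.

Let $s_0^2=r^2+\log(12/\delta)/(\theta^2n)$ and $s_k=2^ks_0$. Then (8) holds for all $s_k$, except with probability at most $\sum_{k\ge0}3(\delta/12)^{4^k}\le\delta/2$. For each $h$, use the least $k$ with $\|g_h\|\le s_k$. This gives
$$F(h)-F(h_*)\ge\frac{c_*}2\|g_h\|^2-\frac{c_*}8s_0^2\qquad\text{for all }h\in\mathcal H. \tag{9}$$

We may assume that the approximation error is finite. Choose $h_0\in\mathcal H$ such that $t=h_0-h_*$ has $a^2:=\|t\|^2\le\inf_{h'}\|h'-h_*\|^2+r^2$, and put $L=\log(4/\delta)$. We have
$$\mathbb E\exp\big(nP_n\log(1+t^2)\big)=(1+a^2)^n.$$
So $P_n\log(1+t^2)\le a^2+L/n$, except with probability $\delta/4$. By (T2) for a single function, except with probability $\delta/4$,
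$$|P_n\psi(\varepsilon)g_{h_0}|\le B(\max\{a,r\})+C(a\sqrt{L/n}+L/n).$$
Lemma 1(b) and (3) now give
$$\inf_{\mathcal H}F-F(h_*)\le F(h_0)-F(h_*)\le C(a^2+r^2+L/n).$$
Together with (9), this proves the theorem. ∎

### B.1 Proof of Lemma 2

Let $\zeta_i$ be standard Gaussian vectors in $\mathbb R^2$, independent of each other and of the inputs. Then $\chi_i=\|\zeta_i\|_2^2/2$ is standard exponential. Define
$$U_i=\theta+\frac2\gamma(\|\zeta_i\|_2-b)_+^2,$$
with $b=b(\theta,\gamma)>0$ so large that $\mathbb EU_i\le2\theta$. Considering separately $\|\zeta_i\|_2\ge2b$ and $\|\zeta_i\|_2<2b$ shows that $\chi_i/\gamma\le U_i-\theta+2b^2/\gamma$. Hence, for $\nu\le\nu_0:=\theta e^{-2b^2/\gamma}$,
$$\log(1+\nu e^{\chi_i/\gamma})\le\log(1+\theta e^{U_i-\theta})\le U_i .$$

Given the inputs, the $|\varepsilon_i|$ are independent and, by Assumption 1, stochastically dominated by $\nu e^{\chi_i/\gamma}$. The supremum in the lemma is non-decreasing in each $|\varepsilon_i|$. It therefore suffices to bound $Q/n$, where
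$$Q=\sup_{g\in\mathcal G(s)}\sum_iU_ig(X_i)^2 .$$

Let $M=\mathbb E[Q\mid X_1,\dots,X_n]$. Each $\sqrt{U_i}$ is $\sqrt{2/\gamma}$-Lipschitz in $\zeta_i$, and $|g|\le1$. Thus $\sqrt Q=\sup_g\|(\sqrt{U_i}\,g(X_i))_i\|_2$ is $\sqrt{2/\gamma}$-Lipschitz in $(\zeta_i)_i$. By (T3), $Q\le2M+8x/\gamma$ except with probability $e^{-x}$.

Define $Q_i$ and $M_i$ by omitting the $i$th summand. Then $0\le M-M_i\le\mathbb EU_i\le1$. Evaluating all the $Q_i$ at a common $g$ shows that $\sum_iQ_i\ge(n-1)Q$, so $\sum_i(M-M_i)\le M$. By (T4), $M\le2\mathbb EQ+x$ except with probability $e^{-x}$.

Finally, $u\mapsto U_i\bar u^2$ is $C(1+\chi_i)$-Lipschitz, and $\omega_i\chi_i$ is standard Laplace. Hence (T1) gives $\mathbb EQ\le2\theta ns^2+Cn\mathcal E_n(s)$. Combining the three bounds proves the lemma. ∎

## Appendix C. Proof of Corollary 2

Write $t_v=v^\top X$. Assumption 2 gives
$$\|\bar t_v\|^2\ge\kappa^3\min\{\|v\|_\Sigma^2,1\}. \tag{10}$$

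We claim that $\mathcal E_n(s)\le Cs\sqrt{d/n}$ for all $s$. If $s<\kappa^{3/2}$, then $\|\bar t_v\|\le s$ implies $\|v\|_\Sigma\le\kappa^{-3/2}s$. Applying (T1) with $f_i(u)=\xi_i\bar u$ gives
$$\mathcal E_n(s)\le Cs\,\mathbb E\|P_n\xi X\|_{\Sigma^{-1}}\le Cs\sqrt{d/n}.$$
If $s\ge\kappa^{3/2}$, write $\bar t=\int_0^1(1\{t>u\}-1\{t<-u\})\,du$ and apply (T5) with $a_i=|\xi_i|$. This gives $\mathcal E_n(s)\le C\sqrt{d/n}$ and proves the claim.

In the symmetric case $B=0$. In the centered case,
$$|\mathbb E\bar t_v|=|\mathbb E(\bar t_v-t_v)|\le\min\{\|v\|_\Sigma^2,1\}\le\kappa^{-3}\|\bar t_v\|^2,$$
and $|\mathbb E\psi(\varepsilon)|\le C\mathbb E|\bar\varepsilon|\le C(\sqrt\nu+\nu^{\gamma/2})$. By independence, $B(s)\le c_0s^2/2$ once $\nu$ is small enough.

Thus (3) holds with $r=C\sqrt{d/n}$. Theorem 1 and (10) give
$$\min\{\|\widehat w-w_*\|_\Sigma^2,1\}\le C(d+\log(1/\delta))/n.$$
The right side is below $1$ by the condition on $n$. ∎

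## Appendix D. Proof of Theorem 3

We use one deviation bound, proved in Section D.1.

**Lemma 3.** *Let $f_i$ be fixed $\ell_i$-Lipschitz functions with $f_i(0)=0$, and let $s>0$. With probability at least $1-\delta/8$,*
$$\sup_{\|v\|_\Sigma\le s}\Big|\frac1n\sum_i\big[f_i(v^\top X_i)-\mathbb Ef_i(v^\top X_i)\big]\Big|\le Cs\sqrt{\frac Dn}\Big(\frac1n\sum_i\ell_i^2\Big)^{1/2}.$$

*Proof of (i).* Put $v=w-w_*$ and $q=\sigma_1\sqrt{D/n}$, so that $\nabla F(w)^\top v=P_n[t_v\psi(t_v-\varepsilon)]$. We apply Lemma 3 four times, with total failure probability at most $\delta/2$.

First take $f_i(t)=\bar t^2$ and $s=1$. By (10), for $C_0$ large, $P_n\bar t_v^2\ge\kappa^3/2$ whenever $\|v\|_\Sigma=1$. Since $\overline{\lambda t}^{\,2}\ge\min\{\lambda^2,1\}\bar t^2$, it follows that
$$P_n\bar t_v^2\ge\tfrac12\kappa^3\min\{\|v\|_\Sigma^2,1\}\qquad\text{for all }v. \tag{11}$$

Second, take $f_i(t)=\psi(\varepsilon_i)t$ and $s=1$. Since the inputs are centered,
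$$|P_n\psi(\varepsilon)t_v|\le Cq\|v\|_\Sigma\qquad\text{for all }v. \tag{12}$$

Third, take $f_i(t)=|\bar\varepsilon_i|J(t)$ and $s=q/\theta$, with $\theta$ chosen below. We have $P_n|\bar\varepsilon|\le m_R\le c_0$ and $\mathbb EJ(t_v)\le\|v\|_\Sigma^2$. Hence $P_n|\bar\varepsilon|J(t_v)\le(c_0+C\theta)s^2$ for $\|v\|_\Sigma\le s$. As $J(\lambda t)\le\lambda^2J(t)$ for $\lambda\ge1$,
$$P_n|\bar\varepsilon|J(t_v)\le(c_0+C\theta)\big(\|v\|_\Sigma^2+q^2/\theta^2\big)\qquad\text{for all }v. \tag{13}$$
If $q=0$, the noise vanishes and (13) is trivial.

Fourth, for finite $R$, let $a_i=\min\{|\varepsilon_i|,R\}$ and take $f_i(t)=a_i|t|$ and $s=1$. Since $P_na^2\le Rm_R\le c_0n/D$, we get $P_na|t_v|\le(c_0+C\sqrt{c_0})\|v\|_\Sigma$. Now $\min\{|\varepsilon_i|,|t|\}\le a_i(1+|t|/R)$, so for $c_0\le1$,
$$P_n\min\{|\varepsilon|,|t_v|\}\le C\sqrt{c_0}\qquad\text{whenever }\|v\|_\Sigma\le R. \tag{14}$$
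For $R=\infty$, (14) follows directly from $m_\infty\le c_0$.

If $1\le\|v\|_\Sigma\le R$, then Lemma 1(c), (11) and (14) give $\nabla F(w)^\top v\ge c-C\sqrt{c_0}$. If $\|v\|_\Sigma\le1$, then Lemma 1(d) and (11)–(13) give
$$\nabla F(w)^\top v\ge c\|v\|_\Sigma^2-Cq\|v\|_\Sigma-C(c_0+\theta)\big(\|v\|_\Sigma^2+q^2/\theta^2\big).$$
In both bounds $c$ and $C$ are independent of $\theta$ and $c_0$. Use $q\|v\|_\Sigma\le\theta\|v\|_\Sigma^2+q^2/\theta$, and choose $\theta$ and $c_0$ small. This proves (5), and $c_1,C_1$ remain valid if $c_0$ is decreased or $C_0$ increased.

Take $C_0>2C_1/c_1$. Since $\sigma_1\le1$, the hypotheses of (6) give
$$c_1\min\{\|v\|_\Sigma^2,1\}\le\epsilon\|v\|_\Sigma+C_1q^2<c_1.$$
So $\|v\|_\Sigma<1$, and solving the quadratic inequality gives (6).

*Proof of (ii).* Let $\beta\in(0,1/2)$. Apply (T6) to the whole sample and to each of the at most $(e/\beta)^{\beta n}$ index sets $I$ with $|I|\le\beta n$. For $C_0$ large, except with probability $\delta/2$,
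$$\tfrac12\Sigma\preceq P_nXX^\top\preceq2\Sigma,\qquad\frac1n\sum_{i\in I}X_iX_i^\top\preceq C\Big(\beta\log\frac e\beta+\frac Dn\Big)\Sigma\quad\text{for all such }I. \tag{15}$$

Put $r_0=u_0\sqrt\beta/2$ and require $c_0\le\beta u_0/2$. Suppose $\|v\|_\Sigma\le r_0$. The fraction of indices with $|v^\top X_i|>u_0$ or $|\varepsilon_i|>u_0$ is at most $2r_0^2/u_0^2+c_0/u_0\le\beta$. At all other indices, $\psi'(v^\top X_i-\varepsilon_i)\ge1/2$. Since $\psi'$ is bounded,
$$\nabla^2F(w)\succeq\tfrac14\Sigma-C\big(\beta\log(e/\beta)+D/n\big)\Sigma\succeq\tfrac18\Sigma,$$
once $\beta$ is fixed small and $C_0$ is large.

Increasing $C_0$ again, (5) gives $\nabla F(w)^\top v>0$ for $r_0/2\le\|v\|_\Sigma\le R$. So the minimum of $F$ over $\|v\|_\Sigma\le R$ is attained in $\|v\|_\Sigma<r_0/2$, and all stationary points of that region lie there. Strong convexity gives a unique stationary point $\widehat w$, which is the minimizer.

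Let $R=\infty$. For $\|w-\widehat w\|_\Sigma\le r_0/2$, (7) follows from strong convexity. Otherwise apply Lemma 1(c) with $t=(w-\widehat w)^\top X_i$ and $z=Y_i-\widehat w^\top X_i$. By (11), (15) and (6),
$$\nabla F(w)^\top(w-\widehat w)\ge cr_0^2-C\big(m_\infty+\sqrt2\|\widehat w-w_*\|_\Sigma\big)\ge cr_0^2-C\big(c_0+C_0^{-1/2}\big).$$
As $r_0$ is already fixed, this is at least $cr_0^2/2$ for small $c_0$ and large $C_0$. ∎

### D.1 Proof of Lemma 3

Let $Z$ be the supremum in the lemma, and let $N=\|\sum_i\omega_i\ell_iX_i\|_{\Sigma^{-1}}$. By (T1), $\mathbb E\Phi(nZ/(4s))\le\mathbb E\Phi(N)$ for convex increasing $\Phi$.

In general $\mathbb EN^2=d\|\ell\|_2^2$, and Markov's inequality with $\Phi(x)=x^2$ proves the claim.

In the sub-Gaussian case, $N\le2\max_v\sum_i\omega_i\ell_iv^\top X_i$, where $v$ ranges over a $1/2$-net of the $\Sigma$-unit sphere of size at most $5^d$. Hence $\mathbb Ee^{\lambda N}\le5^d\exp(2\lambda^2K^2\|\ell\|_2^2)$. Take $\Phi(x)=e^{\lambda x}$, apply Markov's inequality, and optimize over $\lambda>0$. ∎

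## Appendix E. Proof of Proposition 1

Write $\eta_t=a_t/(2c_2\mu)$ and $V_t=\mu\|w_t-\widehat w\|_2^2$. By (15), the stochastic gradient has second moment at most $C\operatorname{tr}\Sigma$. Expanding the square and using (7) gives
$$\mathbb E[V_{t+1}\mid w_t]\le V_t-a_t\min\{V_t,1\}+Na_t^2,\qquad N=C\operatorname{tr}\Sigma/\mu\ge1. \tag{16}$$
Set $t_0=\lceil24N/p\rceil$, $a=2/t_0$ and $T_0=\lceil(1+\mu R_0^2)/(Na^2)\rceil$.

In the first phase, use $a_t=a$ for a number of steps drawn uniformly from $\{0,\dots,T_0-1\}$. Summing (16) shows that the resulting point satisfies
$$\mathbb E\min\{V,1\}\le\frac{\mu R_0^2}{aT_0}+Na\le\frac{4N}{t_0}.$$

In the second phase, relabel this point $w_{t_0}$ and use $a_t=2/t$ for $t\ge t_0$. Let $\tau$ be the first $t\ge t_0$ with $V_t>1$. By (16), $\mathbb E\min\{V_{t\wedge\tau},1\}$ increases by at most $4N/t^2$ at step $t$. Therefore $\Pr(\tau<\infty)\le12N/t_0\le p/2$.

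The numbers $z_t=\mathbb E[V_t1\{\tau>t\}]$ satisfy $z_{t_0}\le4N/t_0$ and $z_{t+1}\le(1-2/t)z_t+4N/t^2$. By induction, $z_t\le4N/t$. Stop at $T=\max\{t_0,\lceil8N/(p\mu\epsilon^2)\rceil\}$. Markov's inequality gives $\Pr(V_T>\mu\epsilon^2)\le p$. The number of steps is at most $T_0+T$, which is the stated bound after restoring $\alpha$. ∎

## Appendix F. Proof of Theorem 4

(i) Since $\rho(u)\le u^2/2$, the number $A=1+\mathbb E\rho(2bX-\varepsilon)$ is finite. For large $M$, consider the event
$$X_1\in[M,M+1],\qquad|\varepsilon_1-2bX_1|\le1,\qquad\sum_{i\ge2}\rho(2bX_i-\varepsilon_i)\le2An.$$
By the Student density, independence and Markov's inequality, it has probability at least $cM^{-2k-2}$, where $c=c(b,k,\nu)$. On this event $nF(2b)\le2An+1$, whereas $nF(w)\ge\rho(bM-1)$ for all $|w|\le b$. Hence
$$p_n\ge cM^{-2k-2}\qquad\text{whenever }\rho(bM-1)>2An+1.$$

Because (G1) fails, there are $u_j\to\infty$ with $\rho(u_j)/\log u_j\to\infty$. Take $M_j=(u_j+1)/b$ and $n_j=\lfloor\rho(u_j)/(4A)\rfloor$. The displayed condition holds for large $j$, and $\log M_j=o(n_j)$. This proves (i). For the Huber loss, the same condition holds with $M=O(n)$.

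(ii) Put $M=u+u_0$ and $q=\nu/M\le1$. Let $\varepsilon$ equal $\pm M$ with probability $q/2$ each, and $0$ otherwise. Then $F'(w)=P_n\psi(w-X\varepsilon)$, which is non-negative for $w\ge M$.

Since $\psi(x)/x$ is non-increasing for $x>0$, we have $\psi(u+M)\le3\psi(u)$. Also $\psi(u_0)\ge u_0/2$. By the law of large numbers,
$$F'(u)\to(1-q)\psi(u)-\tfrac q2\psi(u_0)+\tfrac q2\psi(u+M)\le\tfrac52\psi(u)-\tfrac14qu_0 .$$
As $M\le2u$, the limit is negative if $\nu>(20/u_0)\,u^2\phi'(u^2)$. Whenever $F'(u)<0$, a minimizer of $F$ over $[u,M]$ lies in $(u,M]$ and is a local minimum of $F$. ∎
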